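# ON UNIQUENESS AND ANALYTICITY IN THE PROBLEM OF V. A. MARKOV IN THE COMPLEX DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an $(N+1)$-dimensional space of continuous complex functions on a topological surface, $N\ge2$, whose nonzero elements have fewer than $\lfloor 3N/2\rfloor$ zeros. We prove that, off their common zeros, the elements of $H$ become holomorphic after a choice of complex structure and division by one continuous function. In particular, on a surface every complex Haar space of dimension at least three is analytic in this sense. We deduce that a compact Hausdorff space of dimension at least two carries a complex Haar space of dimension at least two only if it is planar. For compact orientable surfaces, and $N$ large compared with the genus, we find the least possible bound for the number of zeros.

**1.** Let $\varphi_0,\dots,\varphi_n$ be linearly independent continuous complex functions on a compact Hausdorff space $G$. The problem of V. A. Markov ⁽¹⁾, in the form studied by V. D. Koromyslichenko ⁽²⁾, is to minimize, for a given continuous $f$, the deviation

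$$\max_{z\in G}\Big|\sum_{j=0}^n a_j\varphi_j(z)-f(z)\Big| \tag{1}$$

subject to linearly independent relations

$$\sum_{j=0}^n a_j\alpha_j^{(t)}=\alpha_t,\qquad t=1,\dots,p\quad(0\le p\le n). \tag{2}$$

The differences of the polynomials satisfying (2) form a linear space $H$ of dimension $N+1$, where $N=n-p$. Denote by $\nu(H)$ the supremum of the number of distinct zeros of a nonzero element of $H$. Always $\nu(H)\ge N$. By A. N. Kolmogorov's theorem ⁽³⁾, problem (1), (2) has a unique solution for every $f$ exactly when $\nu(H)=N$. Such an $H$ is called a **Haar space**. The question is which spaces $H$, and which $G$, satisfy this condition.

Works ⁽⁴⁻⁷⁾ concern the space $G$. Mairhuber ⁽⁴⁾ treated the real case. In the complex case, Schoenberg and Yang ⁽⁵⁾ proved that a finite polyhedron carrying a Haar space with $N\ge1$ is planar. Henderson and Ummel ⁽⁷⁾, confirming a conjecture of Overdeck ⁽⁶⁾, extended this to locally connected compact spaces. On the structure of $H$ itself, the closest results known to me come from projective geometry. Buchanan ⁽⁸⁾ proved that closed ovals in $\mathbb{CP}^2$ are conics. Thom ⁽⁹⁾ and Pohl ⁽¹⁰⁾ studied smooth closed submanifolds meeting almost all complex linear subspaces of complementary dimension in the same number of points. These results are global.

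In the present paper we show that on a surface the uniqueness condition with $N\ge2$ forces analyticity, locally and with no smoothness assumption. The much weaker condition

$$\nu(H)<\lfloor 3N/2\rfloor \tag{3}$$

already suffices (Theorem 1). Nothing similar holds for real functions, where $1,x,\varphi(x)$ span a Haar space for every strictly convex $\varphi$. From Theorem 1 we obtain the least value of $\nu(H)$ on compact orientable surfaces for large $N$ (Theorem 2), a description of all Haar spaces with $N\ge2$ on surfaces (Theorem 3), and planarity without local connectedness when $\dim G\ge2$ (Theorem 4). The last section concerns the inverse problem. Characteristic classes were used as obstructions to interpolation in ⁽¹¹,¹²⁾. Here they are computed on a space in which triples of points are allowed to collapse.

The following terminology is used. A **surface** is a connected two-dimensional topological manifold with a countable base, without boundary unless the contrary is stated. A space $H$ is **analytic** on an open subset $U$ of a surface if it has no common zero in $U$ and $U$ has a complex structure in which $u/v$ is holomorphic on $\{v\ne0\}$ for all $u,v\in H$. It is **nowhere analytic** on a nonempty open set $U$ if it is analytic on no nonempty open subset of $U$.

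**2.** In Sections 2 and 3, $H$ is a finite-dimensional space of continuous functions on a surface $S$, with $\dim H\ge2$ and $\nu(H)<\infty$. Lemmas 1–9 involve only ratios, so they also hold for sections of a continuous complex line bundle.

The ratio of two independent elements of $H$ is constant on no open set. Two complex structures in which such a ratio is holomorphic agree off a discrete set, and hence everywhere, by the theorem on removable singularities. Thus the complex structure in the definition of analyticity is unique, and analyticity is a local property.

A coordinate disc is **normalized** if we have chosen $u_0\in H$ without zeros on its closure and replaced each $u\in H$ there by $u/u_0$. Then $H$ contains the constants, and its other elements have finite level sets. The **index** of a zero is the winding number along a small circle around it, taken with respect to a local orientation. Normalization does not change it. A zero of nonzero index is called **essential**. The sum of the indices in a disc with no zeros on its boundary is unchanged by small perturbations, so essential zeros persist.

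**Lemma 1.** *If $u$ is continuous on a plane domain and has finite level sets, then the points $y$ that are essential zeros of $u-u(y)$ are dense.*

**Proof.** Suppose there are no such points in a neighbourhood of a closed disc $K$. Divide the image plane into squares of side $\varepsilon$. Only finitely many points $y\in K$ are mapped to centres of squares. At each of them the index is zero. So, on a small disc around $y$, we can replace $u$ by a map into $\{0<|w-u(y)|<\varepsilon/2\}$ with the same boundary values. The new map omits all centres on $K$. Radial projection in each square gives a continuous map $u_\varepsilon$ of $K$ into the grid of sides, with $|u_\varepsilon-u|\le3\varepsilon$.

Cover the grid by relatively open sets of diameter at most $2\varepsilon$, no three of which meet. The components of their preimages under $u_\varepsilon$ form an open cover of $K$ with the same intersection property. Their diameters tend to zero uniformly with $\varepsilon$, for otherwise a Hausdorff limit of their closures would be a nondegenerate continuum on which $u$ is constant. This contradicts $\dim K=2$. ∎

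Call a zero $x$ of $u\in H$ **simple** if it has a neighbourhood in which every element of $H$ sufficiently close to $u$ has at most one zero.

**Lemma 2.** *Let $x$ be a simple zero of $u$ in a normalized disc. Then $\zeta=u$ is a topological coordinate near $x$, and every element of $H$ is there a Lipschitz function of $\zeta$.*

**Proof.** Fix a norm on $H$. There are a disc $V\ni x$ and $\delta>0$ such that $u+v-(u+v)(a)$ has at most one zero in $V$ whenever $a\in V$ and $\|v\|\le\delta$. All these functions $u+v$ are therefore injective on $V$. It follows that, for $v\in H$ and $a,b\in V$,

$$|v(a)-v(b)|\le\delta^{-1}\|v\|\,|u(a)-u(b)|.$$

Indeed, otherwise $u+tv$ would take equal values at $a$ and $b$ for some $t\in\mathbb C$ with $\|tv\|<\delta$. The set $u(V)$ is open by invariance of domain. ∎

**Lemma 3.** *Let $D$ be a normalized disc. Every nonempty open set $W\subset H\setminus\{0\}$ contains an element all of whose zeros in $D$ are simple. In particular, some element of $H$ has a simple zero in $D$.*

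**Proof.** Take $u\in W$ with the greatest number $m$ of essential zeros in $D$, and surround these zeros by small disjoint discs. Every $v$ in a small neighbourhood of $u$ has exactly $m$ essential zeros in $D$, one in each of the discs.

Suppose such a $v$ has another zero $y\in D$. By Lemma 1, there are points $y'$ arbitrarily near $y$ that are essential zeros of $v-v(y')$. This function lies in $W$ and also has essential zeros near the $m$ essential zeros of $v$, contrary to the choice of $m$. Hence all zeros of $u$ in $D$ are simple.

For the last assertion, let $W$ consist of the elements with an essential zero in $D$. It is nonempty by Lemma 1. ∎

**Lemma 4.** *Let $S$ be oriented. If $H$ has no common zero, and no element of $H$ has a zero of negative index, then $H$ is analytic on $S$.*

**Proof.** We work in a normalized disc. Suppose $v\neq0$ has a zero $y$ of index $0$. By Lemma 1, a small change of $v$ by a constant produces an essential zero near $y$. The indices near $y$ still sum to zero, so one of them is negative, which is excluded. Thus all indices are positive.

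A nonconstant $u\in H$ is consequently an open map with finite level sets. By Stoïlow's theorem (see ⁽¹³⁾), the disc has a complex structure in which $u$ is holomorphic. Let $x$ be a noncritical point of $u$. The zero $x$ of $\zeta=u-u(x)$ has index $1$, and it is simple because all indices are positive. By Lemma 2, each $v\in H$ is Lipschitz in $\zeta$ near $x$, and so is differentiable almost everywhere. At a point $y$ of differentiability,

$$v-v(y)-v_\zeta(y)\,(\zeta-\zeta(y))=v_{\bar\zeta}(y)\,\overline{(\zeta-\zeta(y))}+o(|\zeta-\zeta(y)|).$$

The left side belongs to $H$, and it would have index $-1$ at $y$ if $v_{\bar\zeta}(y)\ne0$. Hence $v_{\bar\zeta}=0$ almost everywhere, and the Lipschitz function $v$ is holomorphic near $x$ by Weyl's lemma. The critical points of $u$ are removable singularities of $v$. ∎

**Lemma 5.** *Let $\dim H=N+1$ and $\nu(H)<2N$. If $H$ has no common zero and is analytic on a dense open set $O\subset S$, then it is analytic on $S$.*

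**Proof.** The complex structure orients $O$. Call $y\in S$ *mixed* if, in every oriented disc around $y$, the two orientations agree at some points of $O$ and disagree at others. Near a point that is not mixed, the orientation of $O$ extends uniquely. Since a punctured disc is connected, no mixed point is isolated among mixed points. Their set is therefore empty or infinite.

Suppose it is infinite. No nonzero element of $H$ vanishes on it, so it contains points $y_1,\dots,y_N$ with independent evaluation functionals. Choose $v_i\in H$ vanishing at all of these points except $y_i$, and $u\ne0$ vanishing at all of them.

Let $d$ be the index of $q=u/v_1$ at $y_1$. Since $y_1$ is mixed, there are points $y'\in O$ arbitrarily near $y_1$ at which $q-q(y')$ has index $+1$, and others at which it has index $-1$. Choose $y'$ for which this index differs from $d$. The indices of $u-q(y')v_1$ near $y_1$ sum to $d$, so this function has at least two essential zeros there. It still vanishes at $y_2,\dots,y_N$. Repeat the operation at these points, each time with a change small enough to keep the essential zeros already obtained. The result has $2N$ zeros, a contradiction.

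Thus the orientation of $O$ extends to $S$. Suppose some element of $H$ has a zero of negative index. Take a small normalized disc $D$ around it, and apply Lemma 3 to the set of elements that do not vanish on $\partial D$ and have negative winding number along it. We obtain an element with a simple zero of negative index. By Lemma 2 it is an orientation-reversing homeomorphism on an open set. This set meets $O$, where the element is holomorphic, which is impossible. Lemma 4 now applies. ∎

**3.** We now show that a nowhere analytic space contains a function with many zeros.

**Lemma 6.** *Let $L_1,\dots,L_s$ be subspaces of $H$ containing a common two-dimensional subspace. If their sum is nowhere analytic on $U$, then one of them is nowhere analytic on some open subset of $U$.*

**Proof.** Otherwise, shrinking $U$ successively, we find an open set on which all the $L_j$ are analytic. Let $u_0,u_1$ be a basis of the common subspace, and shrink the set again so that $u_0$ has no zeros on it. The ratio $u_1/u_0$ is holomorphic in all $s$ complex structures, so they coincide. The sum of the $L_j$ is then analytic on this set. ∎

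Suppose a coordinate $z$ and a normalization are fixed near $x$, and all elements of $H$ are differentiable at $x$. We then write $j_xu=(u(x),u_z(x),u_{\bar z}(x))\in\mathbb C^3$.

**Lemma 7.** *Let a subspace $L\subset H$, $\dim L\ge2$, be nowhere analytic on $U$. Then there are a point $x\in U$, a coordinate and a normalization for which all elements of $H$ are differentiable at $x$ and $j_xL=\mathbb C^3$.*

**Proof.** Normalize a disc in $U$ by an element of $L$. Apply Lemmas 2 and 3 first to $H$ and then to $L$. We obtain a disc with coordinates $z\in H$ and $\zeta\in L$ such that the elements of $H$ are Lipschitz in $z$ and those of $L$ are Lipschitz in $\zeta$.

Since $L$ is not analytic on this disc, some $v\in L$ is differentiable with $v_{\bar\zeta}\ne0$ on a set of positive measure in the $\zeta$-plane. Consider the points at which either some element of $H$ is not differentiable with respect to $z$, or the Jacobian of $z\mapsto\zeta$ vanishes. By Rademacher's theorem and the area formula, their image in the $\zeta$-plane has measure zero. Take a point $x$ outside this exceptional set with $v_{\bar\zeta}(x)\neq0$. At $x$ the differentials $d\zeta,d\bar\zeta$ are independent, and $dv=v_\zeta\,d\zeta+v_{\bar\zeta}\,d\bar\zeta$. Hence $j_x1$, $j_x\zeta$, $j_xv$ are independent. ∎

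**Lemma 8.** *Let $\dim H=2k+1$, $k\ge1$, and let $H$ be nowhere analytic on $U$. There are distinct points $x_1,\dots,x_k\in U$, each with a coordinate and a normalization for which $j_{x_i}$ is defined on $H$, such that the spaces*

$$H_I=\{u\in H:\ j_{x_i}u=0\ \text{ for } i\in I\}$$

*satisfy*

$$\dim H_I\le2(k-|I|)\qquad\text{for every nonempty } I\subset\{1,\dots,k\}. \tag{4}$$

**Proof.** We construct subspaces $H=L_0\supset L_1\supset\dots\supset L_k$ with $\dim L_i=2(k-i)+1$, such that for $i<k$ the space $L_i$ is nowhere analytic on some open subset of $U$.

Given $L_{i-1}$, use Lemma 7 to choose $x_i$, different from the earlier points, with $j_{x_i}L_{i-1}=\mathbb C^3$. For each coordinate axis $\ell\subset\mathbb C^3$, the subspace $\{u\in L_{i-1}: j_{x_i}u\in\ell\}$ has codimension $2$ in $L_{i-1}$. These three subspaces span $L_{i-1}$, and their intersection has dimension $2(k-i)$. If $i<k$, Lemma 6 shows that one of them can serve as $L_i$. If $i=k$, take any of them. Denote the chosen axis by $\ell_i$.

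The map $H\to\bigoplus_{i=1}^k\mathbb C^3/\ell_i$ has the one-dimensional kernel $L_k$, so it is onto. Therefore

$$H_I'=\{u\in H:\ j_{x_i}u\in\ell_i\ \text{ for } i\in I\}$$

has dimension $2(k-|I|)+1$. For $i=\max I$ we have $L_i\subset H_I'$ and $j_{x_i}L_i=\ell_i\ne0$. Thus $H_I$ is a proper subspace of $H_I'$, which gives (4). ∎

**Lemma 9.** *Under the hypotheses of Lemma 8, some nonzero element of $H$ has at least $3k$ zeros in $U$.*

**Proof.** Suppose not. Translate and rescale the coordinate at each $x_i$ so that $z(x_i)=0$ and the discs $|z|<3$ are disjoint, normalized and contained in $U$.

a) *A manifold of triples.* Let $M$ be the quotient of

$$\{(\lambda,a,b)\in\mathbb C^3:\ |\lambda|,|a|,|b|<1,\ \ (\lambda,\operatorname{Im}a)\ne(0,0)\}$$

by the free involution $(\lambda,a,b)\mapsto(-\lambda,-a,-b)$. It is a six-dimensional manifold. The displayed set deformation retracts equivariantly onto the sphere $|\lambda|^2+(\operatorname{Im}a)^2=1/4$, $\operatorname{Re}a=b=0$. Hence $M$ is homotopy equivalent to $\mathbb{RP}^2$. Let $\omega$ be the generator of $H^1(M;\mathbb Z_2)$, and let $\Sigma\subset M$ be the four-dimensional submanifold $\lambda=0$.

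A point of $M\setminus\Sigma$ determines the unordered triple of distinct points

$$\lambda(b-1),\qquad\lambda(b+a),\qquad\lambda(b+1) \tag{5}$$

in the disc $|z|<3$. Each triple arises from only finitely many points of $M$. The triple is not collinear exactly when $\operatorname{Im}a\ne0$.

b) *A bundle over $M$.* Define a real vector bundle $R$ of rank $3$ as follows. Over $\{\lambda\ne0\}$ its fibre is the space of real functions on the triple (5). Over $\{\operatorname{Im}a\ne0\}$ it is the trivial bundle whose fibre is the space of real affine functions of $\operatorname{Re}z,\operatorname{Im}z$. On the intersection of these two open sets, the fibres are identified by restriction to the triple.

Along the loop $\lambda=\frac12e^{it}$, $0\le t\le\pi$, $a=b=0$, two points of (5) are interchanged and the third is fixed. So $R$ is not orientable, and $w_1(R)=\omega$. For $E=R\otimes\mathbb C$ we obtain

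$$c_1(E)\bmod2=w_2(R\oplus R)=\omega^2\ne0. \tag{6}$$

Fix $i$. Each $u\in H$ defines a section of $E$. Off $\Sigma$ it is the restriction of $u$ to the triple (5) in the disc around $x_i$. On $\Sigma$ it is the first-order Taylor polynomial of $u$ at $x_i$. This section is continuous. Indeed, near a point of $\Sigma$ the triple is a triangle of size comparable to $|\lambda|$, with angles bounded away from zero, at distance $O(|\lambda|)$ from the origin. The Taylor remainder is $o(|\lambda|)$ at its vertices, so the coefficients of the affine function interpolating the remainder tend to zero.

c) *The obstruction.* Let $X=M^k$, and let $\mathcal E$ be the direct sum of the pullbacks of $E$ from the $k$ factors. Then $\dim X=6k$, and $\mathcal E$ has complex rank $3k$. By (6) and the Künneth formula,

$$c_k(\mathcal E)\bmod2=\omega_1^2\cdots\omega_k^2\ne0, \tag{7}$$

where $\omega_i$ is the class $\omega$ of the $i$-th factor.

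Using the point $x_i$ on the $i$-th factor, we obtain linear maps $H\to\mathcal E_\xi$ depending continuously on $\xi\in X$. Let $T$ be the closed set of those $\xi$ for which this map is not injective. Over $X\setminus T$, the bundle $\mathcal E$ is the sum of a trivial bundle of rank $2k+1$ and a bundle of rank $k-1$. Consequently

$$c_k(\mathcal E)\big|_{X\setminus T}=0. \tag{8}$$

d) *The dimension of $T$.* We claim that the covering dimension of $T$ satisfies

$$\dim T\le4k-2. \tag{9}$$

The part of $T$ on which $\xi_i\in\Sigma$ exactly for $i\in I$ has the form $\Sigma^{|I|}\times T_I$. Here $T_I$ consists of those $\eta\in(M\setminus\Sigma)^{k-|I|}$ for which some nonzero element of $H_I$ vanishes on all the corresponding triples (with $H_\varnothing=H$). The set $T_\varnothing$ is empty by our supposition. The set $T_{\{1,\dots,k\}}$ is empty by (4).

For the remaining $I$, subdivide $T_I$ according to the dimension of the space of elements of $H_I$ that vanish on the triples. Each part is locally closed, and over it these spaces form a vector bundle. Hence $T_I$ is a countable union of compact sets $C$, on each of which a nonzero such element $u_\eta$ can be chosen continuously.

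The map $\eta\mapsto[u_\eta]$ of $C$ into the complex projective space $\mathbb P(H_I)$ has finite fibres, because $u_\eta$ has finitely many zeros. By Hurewicz's theorem ⁽¹⁴⁾, a continuous map of a metric compactum with finite fibres cannot lower dimension. So (4) gives

$$\dim C\le\dim_{\mathbb R}\mathbb P(H_I)\le4(k-|I|)-2.$$

Since $\dim\Sigma^{|I|}=4|I|$, the product inequality and the countable sum theorem ⁽¹⁴⁾ yield (9).

e) *Conclusion.* By Alexander duality for a closed subset of a manifold (⁽¹⁵⁾, Chapter 6), the group $H_{2k}(X,X\setminus T;\mathbb Z_2)$ is isomorphic to the Čech cohomology group with compact supports $\check H_c^{4k}(T;\mathbb Z_2)$. The latter vanishes by (9). Thus $H_{2k}(X\setminus T;\mathbb Z_2)$ maps onto $H_{2k}(X;\mathbb Z_2)$, and a nonzero class in $H^{2k}(X;\mathbb Z_2)$ remains nonzero on $X\setminus T$. This contradicts (7) and (8). ∎

**Theorem 1.** *Let $H$ be a space of continuous complex functions on a surface $S$, with $\dim H=N+1\ge3$ and $\nu(H)<\lfloor3N/2\rfloor$. Let $B$ be its finite set of common zeros. Then $S\setminus B$ is not compact, and it has a unique complex structure in which*

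$$H=wA\quad\text{on } S\setminus B,$$

*where $A$ is a space of holomorphic functions and $w$ is a continuous function without zeros.*

**Proof.** Suppose $H$ is nowhere analytic on some open set. If $N=2k$, Lemma 9 gives $3k$ zeros, contrary to (3). If $N=2k+1$, take two points with independent evaluation functionals. The two subspaces vanishing at one or the other of them span $H$, and their intersection has dimension $2k\ge2$. By Lemma 6 one of these subspaces is nowhere analytic on an open set, from which we may delete both points. Lemma 9 gives an element of it with $3k$ zeros in this set. That element has at least $3k+1=\lfloor3N/2\rfloor$ zeros in all, again contrary to (3).

Hence $H$ is analytic on a dense open set. By Lemma 5 it is analytic on the surface $S\setminus B$.

All zeros in $S\setminus B$ now have positive index, and some nonzero element of $H$ has such a zero. On a closed oriented surface the indices of the zeros of a function sum to zero, so $S\setminus B$ is not compact. Since the ratios of elements of $H$ are holomorphic, the trivial line bundle over $S\setminus B$ has a holomorphic structure for which these elements are holomorphic sections. Every holomorphic line bundle on a noncompact Riemann surface has a holomorphic section without zeros (⁽¹⁶⁾, §30). Take $w$ to be such a section, and put $A=H/w$. ∎

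**Corollary.** *Let $\Phi$ be a continuous map of a surface $S$ into $\mathbb{CP}^N$, $N\ge2$, such that the preimage of every complex hyperplane has fewer than $\lfloor3N/2\rfloor$ points. Then $\Phi$ is holomorphic for a unique complex structure on $S$. If $S$ is closed, $\Phi(S)$ is an algebraic curve.*

**Proof.** The linear forms define a space of sections of $\Phi^*\mathcal O(1)$ without common zeros. The first two paragraphs of the preceding proof apply to it. ∎

For $N=2$ and $S$ a sphere, this recovers the theorem on ovals of ⁽⁸⁾.

**Remark 1.** If, in Theorem 1, $S$ is a plane domain and $H$ contains $1$ and $z$, then all elements of $H$ are holomorphic in the ordinary sense. For example, a continuous function whose divided differences of a fixed order $N\ge2$ at distinct points never vanish is holomorphic.

**Remark 2.** The bound (3) has the right order of growth. The polynomials of degree at most $N$ in $x+i|y|$ form a space with $\nu=2N$ that is not analytic on the plane.

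For $N=2$ the bound is exact. The span of $1,z,\bar z+z^2$ is not analytic, but it has $\nu\le3$ on a small disc around $0$. To see this, put $q=z^2+az+b$. The zeros of $\bar z+q(z)$ are roots of the monic quartic $q^2-\bar aq+\bar b+z$. Its coefficients of $z^3,z^2,z$ are

$$2a,\qquad a^2+2b-\bar a,\qquad 2ab-|a|^2+1.$$

These cannot all be small, so the four roots cannot all be near $0$. For $N\ge3$ I do not determine the exact threshold.

**4.** We apply Theorem 1 to the number of zeros on a given surface, and then to the question of uniqueness.

**Lemma 10.** *Let $A$ be an $(N+1)$-dimensional space of holomorphic functions without common zeros on a Riemann surface. Then $\nu(A)$ does not change if zeros are counted with multiplicity. If the surface has genus at least $g$, and $N\ge g$, then $\nu(A)\ge N+g$.*

**Proof.** Given finitely many zeros of a nonzero $u\in A$, choose $v\in A$ vanishing at none of them. For small $\varepsilon\ne0$, a zero of multiplicity $m$ splits into $m$ distinct zeros of $u-\varepsilon v$. This proves the first assertion.

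For the second, let $g\ge1$. Choose mutually disjoint pairs of smooth simple closed curves $(\gamma_i,\gamma_i')$, $i=1,\dots,g$, such that the curves of each pair cross once, transversally. Over the torus $\gamma_i\times\gamma_i'$ consider the rank-two bundle of values of holomorphic functions on the divisor $a+b$, where $a\in\gamma_i$, $b\in\gamma_i'$. This is the classical secant bundle (cf. ⁽¹⁷⁾). Its fibre coordinates are $(u(a),u(b))$ for $a\ne b$, and

$$\Big(u(a),\ \frac{u(b)-u(a)}{z(b)-z(a)}\Big)$$

near the crossing point. The transition determinant $z(b)-z(a)$ has index $\pm1$ there, so the bundle has Chern number $\pm1$. The sum of these bundles over the product of the $g$ tori therefore has rank $2g$ and $c_g\ne0$.

Take a $(g+1)$-dimensional subspace of $A$ vanishing at $N-g$ fixed points off the curves. If it mapped injectively into every fibre, we would have $c_g=0$. So one of its nonzero elements has at least $2g+(N-g)$ zeros, counted with multiplicity. ∎

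**Theorem 2.** *Let $G$ be a compact surface, possibly with boundary. Let $\nu_N(G)$ be the least value of $\nu(H)$ over all $(N+1)$-dimensional spaces of continuous complex functions on $G$.*

1) *If $G$ is orientable of genus $g$, has nonempty boundary, and $N\ge2g$, then $\nu_N(G)=N+g$.*

2) *If $G$ is closed and orientable of genus $g$, and $N\ge2g+2$, then $\nu_N(G)=N+g+1$.*

3) *If $G$ is not orientable and $N\ge2$, then $\nu_N(G)\ge\lfloor3N/2\rfloor$.*

**Proof.** The lower bound in 1) is trivial for $g=0$. In every other case, a space violating the stated lower bound has $N\ge2$ and satisfies (3), so Theorem 1 applies to the interior of $G$. Deleting the finite set $B$ changes neither orientability nor genus. In case 3) this is already a contradiction. In cases 1) and 2), Lemma 10 gives $\nu(H)\ge N+g+|B|$. In case 2) the set $B$ is nonempty, because $G\setminus B$ is not compact. This proves the lower bounds.

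Now take a closed Riemann surface of genus $g$ and a point $P$ on it. By the Riemann–Roch theorem, the functions holomorphic off $P$ with a pole of order at most $N+g$ at $P$ form a space of dimension $N+1$. Each nonzero element has at most $N+g$ zeros off $P$. In case 1), embed $G$ in the complement of $P$. In case 2), multiply the space by a continuous function that is positive off $P$ and equals $|z|^{N+g+1}$ in a local coordinate at $P$. This adds one zero. ∎

**Theorem 3.** *In order that a space $H$ of dimension $N+1\ge3$ on a surface $S$ be a Haar space, it is necessary and sufficient that it consist of the functions $w\cdot(y\circ h)$, where:*

a) *$w$ is a fixed continuous function without zeros;*

b) *$h$ is a fixed homeomorphism of $S$ onto a domain $\Omega\subset\mathbb C$;*

c) *$y$ runs through the solutions of an equation*

$$y^{(N+1)}+q_N(z)y^{(N)}+\dots+q_0(z)y=0 \tag{10}$$

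*with coefficients holomorphic in $\Omega$, whose nonzero solutions are single-valued and have at most $N$ zeros in $\Omega$, counted with multiplicity.*

**Proof.** Sufficiency is clear. A Haar space has no common zero, since $N$ further zeros can always be prescribed. By Theorem 1, $S$ is a noncompact Riemann surface and $H=wA$. By Lemma 10 it has genus zero, so Koebe's theorem provides a conformal map $h$ onto a plane domain. By the same lemma, no nonzero element of $A$ has more than $N$ zeros counted with multiplicity. In particular the Wronskian of a basis of $A$ has no zeros, and $A$ is the solution space of an equation (10). ∎

Thus on a surface the complex Haar spaces with $N\ge2$ come from the disconjugate linear differential equations, and from nothing else.

**Theorem 4.** *Let $G$ be a compact Hausdorff space of covering dimension at least two. In order that $G$ carry a complex Haar space of dimension at least two, it is necessary and sufficient that $G$ be homeomorphic to a subset of the plane.*

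**Proof.** Polynomials in $z$ give sufficiency. Let $H$ be a Haar space with $N\ge1$. It embeds $G$ in $\mathbb{CP}^N$, so $G$ is metrizable. For a set $Y\subset G$ of $N-1$ points, the elements vanishing on $Y$ form a two-dimensional space. Let $u_0,u_1$ be a basis of it. By the Haar condition, $\pi_Y=u_1/u_0$ is a continuous injection of $G\setminus Y$ into the Riemann sphere.

If $N=1$, this is an embedding of $G$. It is not onto, for otherwise $u_0$ would be a function on a sphere with exactly one zero, of index $\pm1$. So $G$ is planar.

Let $N\ge2$, and first take any $Y$. By the countable sum theorem, some compact $C\subset G\setminus Y$ has dimension at least two. Then $\pi_Y(C)$ contains an open disc ⁽¹⁴⁾. The preimage $D$ of this disc is open in $G$, lies in $C$, and is homeomorphic to a disc. By Theorem 1, $H$ is analytic on $D$.

Now choose $Y$ inside $D$. The function $\pi=\pi_Y$ is meromorphic and nonconstant on $D$. It therefore extends continuously to all of $G$, and it is an open map on $D$.

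Suppose $\pi(x)=\pi(y)$, where $y\in Y$ and $x\ne y$. We claim that $x$ is isolated in $G$. Take disjoint neighbourhoods $V\ni y$ and $V'\ni x$ with $V\subset D$ and $V\cap Y=\{y\}$. If $x$ is not isolated, infinitely many points of $V'\setminus Y$ are mapped into the open set $\pi(V)$. At most one of them is mapped to $\pi(y)$. Each of the others has the same image as a point of $V\setminus Y$, contrary to injectivity off $Y$. This proves the claim.

Thus $\pi$ is an embedding after at most $N-1$ isolated points are removed from $G$. Its image is not the whole sphere, since by Theorem 3 a sphere carries no Haar space with $N\ge2$. Sending the removed points to distinct points outside the image, we embed $G$ as a proper subset of the sphere. ∎

**Remark 3.** Theorem 4 and ⁽⁷⁾ leave the planarity question open only for one-dimensional compacta that are not locally connected, since zero-dimensional metric compacta are planar. That case is not settled here.

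**5.** In the inverse problem of ⁽²⁾ one selects relations (2) under which a given polynomial is least deviating from a given $f$. Such relations always exist. The situation changes if the relations are required to make the solution unique for every $f$. Suppose $G$ contains a disc and $p\le n-2$. By Theorem 1, such relations can exist only if the span of $\varphi_0,\dots,\varphi_n$ contains a subspace of dimension $n-p+1$ that is analytic on the disc. For algebraic polynomials in two variables this determines the required number of relations exactly.

**Theorem 5.** *Let $G$ be a plane compactum with interior points, and let $\varphi_0,\dots,\varphi_n$ be the monomials in $x,y$ of degree at most $d$, where $d\ge1$. One can choose $p\le n$ independent relations (2) under which problem (1) has a unique solution for every continuous $f$ if and only if*

$$p\ge d(d+1)/2.$$

**Proof.** Here $n=d(d+3)/2$, so the condition means $N\le d$. If it holds, take relations for which $H$ consists of the polynomials in $z=x+iy$ of degree at most $N$.

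Conversely, let $H$ be a Haar space with $N>d$. Then $N\ge2$, and $H$ is analytic on a disc in $G$. Choose a point $z_0$ of this disc and $u_0,u_1\in H$ such that $u_0(z_0)\ne0$ and $\zeta=u_1/u_0$ is a local holomorphic coordinate at $z_0$ for the complex structure of Theorem 1. Since $\dim H=N+1$, some nonzero $u\in H$ satisfies

$$u/u_0=O(|\zeta-\zeta(z_0)|^N).$$

The function $\zeta$ is rational in $x,y$ and regular at $z_0$, so $u=O(|z-z_0|^N)$. This is impossible for a nonzero polynomial of degree at most $d<N$. ∎
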